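# Fewer knots, smaller risk: a sharp smoothness threshold for improving on smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splines with few knots are commonly treated as cheap approximations to smoothing splines. This article shows that they can be better by a constant factor, and finds the smoothness at which this begins. Consider a Sobolev penalty of integer order $q>d/2$ on a bounded Lipschitz domain in $\mathbb R^d$, and a design density bounded above and below. Let the regression function have Sobolev smoothness $\beta>q-d/2$ and lie outside the null space of the penalty. Then, on a set of sample sizes of positive lower logarithmic density, a tuned penalized spline has $L_2$ risk at most $1-\eta$ times that of the optimally tuned smoothing spline. Neither $\eta>0$ nor the candidate knot sets depend on the function. Under Weyl's eigenvalue law, the improvement holds at all large sample sizes for the maximal risk over a Sobolev ball and for functions with regularly varying bias. With suitable random knots, the result covers thin plate splines and the Nyström approximation to Matérn kernel ridge regression. For ordinary univariate splines and a uniform design, equidistant knots suffice. The condition on $\beta$ cannot be weakened, and in general some sample sizes must be excluded.

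*Key words and phrases:* Demmler-Reinsch basis; Determinantal sampling; Number of knots; Nyström method; Penalized splines.

## 1 Introduction

A smoothing spline has a knot at every observation. A penalized spline keeps the roughness penalty but uses far fewer knots (Ruppert et al., 2003; Kim and Gu, 2004). In kernel regression the same reduction is called the Nyström method (Williams and Seeger, 2001). Its computational advantage is evident. The statistical question is whether discarding knots is a concession or an improvement.

Most of the theory shows that little is lost. With sufficiently many knots, penalized splines are asymptotically equivalent to smoothing splines (Li and Ruppert, 2008; Wang et al., 2011). Claeskens et al. (2009), Xiao (2019) and Huang and Su (2021) derived convergence rates for small and large numbers of knots. These rates favour few knots when the regression function has extra smoothness that the penalty cannot exploit. For the Nyström method, Bach (2013) and Alaoui and Mahoney (2015) bounded the risk by a multiple, slightly larger than one, of the risk of the full estimator. Rudi et al. (2015) showed that subsampling regularizes and preserves optimal rates. Other work modifies the smoothing spline in its eigenbasis, by changing the shrinkage factors (Speckman, 1985; Carter et al., 1992) or by truncation (Bach, 2026). Such estimators are not obtained by choosing knots.

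Schwarz and Krivobokova (2012, 2016) placed all periodic spline estimators on one scale, $k_q=\pi K\lambda^{1/(2q)}$, where $K$ is the number of knots and $\lambda$ the smoothing parameter. Regression splines correspond to $k_q=0$ and smoothing splines to $k_q=\infty$. For degree $2q-1$ they found the same convergence rate in both regimes. This leaves open whether the smoothing spline is the best point of the scale.

We show that it is not, for any function outside the null space that has more than $q-d/2$ derivatives in $L_2$. This includes every function with a finite positive penalty. For an arbitrary such function the gain occurs on a set of sample sizes of positive logarithmic density. Under regular variation it occurs at all large sample sizes. The result needs no periodicity or boundary conditions and holds in every dimension. To our knowledge, no strict improvement by knot reduction was known on the whole Sobolev space of the penalty, even for $d=1$.

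There are two main steps. First, reducing the knots changes the risk, to first order, by a positive multiple of

$$\text{risk of the smoothing spline}\ -\ \text{its average Bayesian posterior variance}.$$

Knot reduction therefore helps when the intervals of Wahba (1983) and Nychka (1988) are conservative in mean square. Second, a concavity argument shows that this difference is often negative at the optimal $\lambda$, for every function smoother than the sample paths of Wahba's prior.

Section 2 fixes the setting. Section 3 gives the risk expansion and Section 4 constructs the knots. The main theorem is in Section 5 and its sharpness in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2 Preliminaries and notations

Let $\Omega$ be the closure of a bounded Lipschitz domain in $\mathbb R^d$, or the circle $\mathbb R/\mathbb Z$. We observe

$$y_i=f(x_i)+e_i,\qquad i=1,\dots,N.$$

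The errors are centred, uncorrelated and independent of the design, with variance $\sigma^2>0$. Put $\tau=\sigma^2/N$. Let $G$ be a distribution on $\Omega$ whose density $g$ is bounded above and away from zero. The design is either

- **(D1)** an independent sample from $G$, or
- **(D2)** $x_i=G^{-1}(i/N)$, with $d=1$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(G)$, and $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for their empirical versions. Let $W^\beta$ be the $L_2$ Sobolev space of order $\beta$ on $\Omega$.

Fix an integer $q>d/2$, and put $H=W^q$ and $a=d/(2q)<1$. The penalty $J$ is a nonnegative symmetric bilinear form on $H$ such that $\|u\|^2+J(u)\asymp\|u\|_{W^q}^2$, where $J(u)=J(u,u)$. Its null space is $\mathcal P$. Set $\|u\|_\lambda^2=\|u\|^2+\lambda J(u)$.

A *knot set* is a finite $T\subset\Omega$ on which no nonzero element of $\mathcal P$ vanishes identically. Define

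$$H_T=\{u\in H:u|_T=0\},\qquad \mathcal S(T)=\{s\in H:J(s,u)=0\text{ for all }u\in H_T\}.$$

For $J(u)=\int_0^1\{u^{(q)}\}^2$, the space $\mathcal S(T)$ consists of the natural, or periodic, splines of degree $2q-1$ with knots $T$. The thin plate penalty, minimized over extensions to $\mathbb R^d$, gives thin plate splines. The squared native norm of a Matérn kernel of smoothness $q-d/2$ gives the Nyström space spanned by the kernel sections at $T$.

The penalized spline $\widehat f_{T,\lambda}$ minimizes

$$\frac1N\sum_{i=1}^N\{y_i-s(x_i)\}^2+\lambda J(s)$$

over $\mathcal S(T)$. The smoothing spline $\widehat f_\lambda$ minimizes it over $H$. Knots may be random and may depend on the design, but not on the responses. For a set $F$ of regression functions, possibly a single one, put

$$\mathrm R_N(T,\lambda)=\sup_{f\in F}\mathrm E\big(\|\widehat f_{T,\lambda}-f\|^2\mid x_1,\dots,x_N\big),\qquad 
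\mathrm R_N^{ss}=\inf_{\lambda>0}\sup_{f\in F}\mathrm E\big(\|\widehat f_{\lambda}-f\|^2\mid x_1,\dots,x_N\big).$$

The Demmler-Reinsch basis $\phi_j$ is orthonormal in $L_2(G)$ and satisfies $J(\phi_i,\phi_j)=\mu_j\delta_{ij}$, with $\mu_j$ nondecreasing. We use three standard facts about Sobolev spaces. For $0\le\beta\le q$,

$$1+\mu_j\asymp j^{1/a},\qquad \|u\|_{W^\beta}^2\asymp\sum_j(1+\mu_j)^{\beta/q}\langle u,\phi_j\rangle^2, \tag{1}$$

and for $\beta>d/2$ and $0<t\le1$,

$$\|u\|_\infty^2\le Ct^{-d/(2\beta)}\big(\|u\|^2+t\|u\|^2_{W^\beta}\big). \tag{2}$$

For $v\in L_2(G)$, let $S_\lambda v$ and $S_{T,\lambda}v$ minimize $\|v-s\|^2+\lambda J(s)$ over $H$ and $\mathcal S(T)$, respectively. Put $B_\lambda=I-S_\lambda$ and $B_{T,\lambda}=I-S_{T,\lambda}$. All four operators are self-adjoint with spectrum in $[0,1]$, and $S_\lambda$ has eigenvalues $s_j=(1+\lambda\mu_j)^{-1}$. By (1), the traces $D_k(\lambda)=\operatorname{tr}S_\lambda^k$ satisfy

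$$D_1(\lambda)\asymp D_2(\lambda)\asymp D_1(\lambda)-D_2(\lambda)=-\lambda D_1'(\lambda)\asymp\lambda^{-a},\qquad 0<\lambda\le1. \tag{3}$$

The continuous counterparts of the risks are

$$R_f(\lambda)=\|B_\lambda f\|^2+\tau D_2(\lambda),\qquad R_f(T,\lambda)=\|B_{T,\lambda}f\|^2+\tau\operatorname{tr}S_{T,\lambda}^2 .$$

Finally, there are numbers $\rho_N\to0$ such that, with probability tending to one,

$$|\langle u,v\rangle_N-\langle u,v\rangle|\le\rho_N\|u\|_{1/N}\|v\|_{1/N}\qquad\text{for all }u,v\in H. \tag{4}$$

Constants may always depend on $\Omega$, $q$, $J$ and $g$. The symbol $\preceq$ denotes the order of quadratic forms.

## 3 The effect of removing knots

Define $\Gamma_T:L_2(G)\to H_T$ by $J(\Gamma_Tv,u)=\langle v,u\rangle$ for all $u\in H_T$. Then

$$\langle v,\Gamma_Tv\rangle=\sup_{0\ne u\in H_T}\langle v,u\rangle^2/J(u). \tag{5}$$

This is the covariance operator of Wahba's prior given its values at the knots. It describes the difference between the two smoothers exactly.

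**Lemma 1** *For every knot set $T$ and every $\lambda>0$,*

$$B_{T,\lambda}-B_\lambda=\lambda^{-1}B_{T,\lambda}\Gamma_TB_\lambda=\lambda^{-1}B_\lambda\Gamma_TB_\lambda+\lambda^{-2}B_\lambda\Gamma_TB_{T,\lambda}\Gamma_TB_\lambda .$$

We look for knots for which $\Gamma_T$ acts on slowly varying functions like a multiple of the identity. Let $T$ be a possibly random knot set and $\bar\Gamma=\mathrm E\,\Gamma_T$. Call $T$ *$(\alpha,\varepsilon,A)$-balanced* if

$$\Gamma_T\preceq A\alpha I\ \text{ a.s.},\qquad \bar\Gamma\preceq C_0\alpha S_\alpha,\qquad \big|\langle v,\bar\Gamma v\rangle-\alpha\|v\|^2\big|\le\varepsilon\alpha\|v\|_{A\alpha}^2\quad(v\in H). \tag{6}$$

Here $C_0$ is a fixed constant, large enough for the constructions of Section 4.

**Lemma 2** *Let $\eta,\varepsilon\in(0,1)$ and $A\ge1$. There is $\delta_0\in(0,1/A)$ with the following property. Let $\lambda\le1/2$, $0<\delta\le\delta_0$ and $V=\tau D_1(\lambda)$. Suppose that $T$ is $(\delta\lambda,\varepsilon,A)$-balanced and that*

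$$\|B_{\lambda/t}f\|^2\le\min(1,\eta^{-1}t^{-\eta})\,V\qquad\text{for all }t\ge1. \tag{7}$$

*Then*

$$\big|\mathrm E\,R_f\{T,(1+\delta)\lambda\}-R_f(\lambda)-2\delta\{R_f(\lambda)-V\}\big|\le13\,\varepsilon\delta V .$$

The quantity $V$ is the integrated posterior variance in Wahba's model. Thus the risk falls if $R_f(\lambda)$ is below $V$ by a fixed factor and $\varepsilon$ is small.

## 4 Choice of knots

In one dimension, deterministic knots with density proportional to $g^{1/(2q)}$ are balanced. For a uniform design they are equidistant.

**Lemma 3** *Let $\Omega$ be $[0,1]$ or the circle, $J(u)=\int_0^1\{u^{(q)}\}^2$ and $g\in C^q(\Omega)$. Put*

$$c_g=\int_0^1g^{1/(2q)},\qquad\psi(x)=c_g^{-1}\int_0^xg^{1/(2q)},\qquad T_K=\{\psi^{-1}(j/K):0\le j\le K\}.$$

*For every $\varepsilon>0$ there is $A$ such that, for all large $K$, the set $T_K$ is $(\alpha,\varepsilon,A)$-balanced with $\alpha=2\zeta(2q)\{c_g/(2\pi K)\}^{2q}$, where $\zeta$ is the Riemann zeta function.*

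In general we add a random subset of the design to a coarse net. Let $Z_n$ be a maximal $1/n$-separated subset of $\Omega$. It is a knot set for $n\ge n_0$. Let $\mathcal K$ be the reproducing kernel of $(H_{Z_n},J)$ and $\mathbf K=\{\mathcal K(x_i,x_j)\}_{i,j\le N}$. For an integer $k\ge2$, put $\alpha=n^{-2q}k^{-2q-d}$. Draw $\mathcal I\subset\{1,\dots,N\}$ with probability proportional to $(N\alpha)^{-|\mathcal I|}\det\mathbf K_{\mathcal I\mathcal I}$, and set

$$T_{n,k}=Z_n\cup\{x_i:i\in\mathcal I\}.$$

This construction uses neither $g$ nor the responses.

**Lemma 4** *Suppose that (4) holds, $N$ is large and $\alpha\ge1/N$. Given the design, $T_{n,k}$ is $(\alpha,\,C(k^{-d}+\rho_N),\,Ck^{2q+d})$-balanced, and $\mathrm E|T_{n,k}|\le C\alpha^{-a}$.*

Below, $\mathcal T_N$ denotes the family $\{T_{n,k}:n_0\le n\le N,\ 2\le k\le N\}$. Under the assumptions of Lemma 3 it may instead denote $\{T_K:q\le K\le N\}$. Let $\Lambda_N=\{1/N,2/N,\dots,1\}$.

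## 5 $L_2$ risk of penalized and smoothing splines

We make the following assumption on the regression functions.

- **(F)** $F$ is bounded in $W^\beta$ for some $\beta\in(q-d/2,q]$, and $F\not\subset\mathcal P$. If $\beta\le d/2$, then $F$ is a single function.

Functions of smoothness above $q$ are covered by taking $\beta=q$. Put

$$b(\lambda)=\sup_{f\in F}\|B_\lambda f\|^2,\qquad R^*(\tau)=\inf_{\lambda>0}\{b(\lambda)+\tau D_2(\lambda)\}.$$

Some statements use an additional condition.

- **(R)** $\mu_j/j^{1/a}$ converges (Weyl's law), and $b$ is regularly varying at zero.

Weyl's law is classical in the setting of Lemma 3. Given Weyl's law, (R) holds for the ball $\{f:\|f\|\le L,\ J(f)\le L^2\}$, where $b(\lambda)\sim L^2\lambda/4$. It also holds for a single $f\notin\mathcal P$ with $\langle f,\phi_j\rangle^2\sim cj^{-s}$, or with $\sum_j\mu_j^2\langle f,\phi_j\rangle^2<\infty$.

Call $N$ *$\eta$-favourable* if $R^*(\tau)$ is attained at some $\lambda\le1/2$ such that, with $V=\tau D_1(\lambda)$, we have $R^*(\tau)\le(1-\eta)V$ and (7) holds for all $f\in F$. The lower logarithmic density of $\mathcal G\subset\mathbb N$ is $\liminf_{X\to\infty}(\log X)^{-1}\sum_{N\in\mathcal G,\,N\le X}1/N$.

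**Lemma 5** *Assume (F) and let $0<\theta<1-2q/(2\beta+d)$. There is $\eta_0=\eta_0(\beta,\theta)>0$ such that the $\eta_0$-favourable $N$ have lower logarithmic density at least $\theta$. Under (R), all large $N$ are $\eta_0$-favourable.*

The next lemma connects the continuous risks with the estimators.

**Lemma 6** *Let $F$ be bounded in $W^\beta$ with $d/2<\beta\le q$, or let $F$ be a single function in $L_2(G)$ and assume (D1). With probability tending to one, given the design and the knots,*

$$\mathrm E\|\widehat f_{T,\lambda}-f\|^2=R_f(T,\lambda)+o(1)\big\{R_f(T,\lambda)+\tau(1+\lambda^{-a})\big\},$$

*uniformly in $f\in F$, $\lambda\ge1/N$ and all $T$ with $\Gamma_T\preceq\lambda I$. The same holds for $\widehat f_\lambda$ and $R_f(\lambda)$. In the first case, both statements also hold for the loss $\|\cdot\|_N^2$.*

**Theorem 1** *Assume (D1) or (D2), and (F). Let $0<\theta<1-2q/(2\beta+d)$. There are a constant $\eta>0$, independent of $F$ and $\sigma$, and a set $\mathcal G\subset\mathbb N$ of lower logarithmic density at least $\theta$, such that*

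$$\min_{T\in\mathcal T_N,\ \lambda\in\Lambda_N}\mathrm R_N(T,\lambda)\le(1-\eta)\,\mathrm R_N^{ss} \tag{8}$$

*with probability tending to one as $N\to\infty$ in $\mathcal G$. Under (R), one can take $\mathcal G=\mathbb N$.*

*The bound is attained with an expected number of knots $O\{D_1(\lambda^*)\}=O\{N^{d/(2\beta+d)}\}$, where $\lambda^*$ attains $R^*(\tau)$.*

Both sides of (8) are tuned with knowledge of $F$. The left side can instead be tuned from the data.

**Corollary 1** *In Theorem 1, let $F=\{f\}$ and $\beta>d/2$, and let the errors be i.i.d. sub-Gaussian with known variance. Consider the penalized splines based on $N$ independent copies of each member of $\mathcal T_N$, together with the smoothing splines, all with $\lambda\in\Lambda_N$. Let $\widehat f$ minimize Mallows' $C_p$ among them. Then*

$$\|\widehat f-f\|_N^2\le\{1+o_P(1)\}\mathrm R_N^{ss}.$$

*Along $\mathcal G$, moreover, $\|\widehat f-f\|^2_N\le(1-\eta/2)\mathrm R_N^{ss}$ with probability tending to one.*

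**Remarks**

1. The periodic model of Schwarz and Krivobokova (2012), with degree $2q-1$ and equidistant design and knots, is a special case. The estimator constructed in the proof has $k_q$ bounded away from $0$ and $\infty$.

2. The gain disappears if there are too many knots. If $\Gamma_T\preceq\rho\lambda I$ with $\rho,\lambda\le1$, then Lemma 1 and (3) give $R_f(T,\lambda)=\{1+O(\rho)\}R_f(\lambda)$. This explains why the effect is invisible when $k_q\to\infty$.

3. The constant $\eta$ given by the proof is small. The gain itself need not be. For nonconstant periodic $f\in C^4$ and a uniform design, the classical risk expansions (Agarwal and Studden, 1980; Rice and Rosenblatt, 1981) give a limiting ratio of about $0.69$ between the best cubic regression spline and the best cubic smoothing spline. Those expansions require $2q$ derivatives, whereas Theorem 1 requires only more than $q-1/2$.

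## 6 Sharpness

Neither the condition $\beta>q-d/2$ nor the exceptional sample sizes can be removed, whatever knots are used. In fact no other estimator can remove them.

**Theorem 2** *Assume (D1) and i.i.d. Gaussian errors. For each $N$, let $\mathcal C_N$ be a collection of at most $N^{C}$ estimators, possibly nonlinear or randomized.*

*(a) There is $f\in W^{q-d/2}\setminus\mathcal P$ such that, with $F=\{f\}$ and for every $\varepsilon>0$,*

$$\mathrm P\Big\{\min_{\widehat f\in\mathcal C_N}\|\widehat f-f\|^2\ge(1-\varepsilon)\mathrm R_N^{ss}\Big\}\to1 .$$

*(b) There is $f\in W^q\setminus\mathcal P$ for which this holds along a subsequence of sample sizes.*

Taking expectations given the design yields the same lower bound for the risks. The family in (8) has at most $N^3$ members, so Theorem 2 applies to it.

## 7 Conclusion

The number of knots is a tuning parameter that $\lambda$ cannot replace. Above the smoothness $q-d/2$, a number of knots proportional to the effective degrees of freedom improves on the best smoothing spline by a constant factor, in the sense of Theorem 1. At that smoothness no such guarantee is possible. The largest admissible $\eta$ remains unknown. It is also open whether independently sampled knots give the same improvement.

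## A Proofs

**Proof of equation (4)**

We prove more. For $d/2<\beta\le q$, put $|||u|||^2=\|u\|^2+N^{-1}\|u\|_{W^\beta}^2$. Then, with probability tending to one,

$$|\langle u,v\rangle_N-\langle u,v\rangle|\le o(1)\,|||u|||\;|||v|||\qquad\text{for all }u,v\in W^\beta. \tag{9}$$

The case $\beta=q$ gives (4).

Under (D1) we use Rudelson's inequality in its dimension-free form (Oliveira, 2010). It implies that if $\xi_i$ are i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2\le L$, $\|\mathrm E\,\xi_1\otimes\xi_1\|\le1$ and $L\log N/N\to0$, then $\|N^{-1}\sum_i\xi_i\otimes\xi_i-\mathrm E\,\xi_1\otimes\xi_1\|\to0$ in probability. Apply this to the evaluation functionals at the $x_i$ on $(W^\beta,|||\cdot|||)$. By (2) we may take $L=CN^{d/(2\beta)}$.

Under (D2) we may assume $1/2<\beta<1$. Let $\tilde u$ equal $u(x_i)$ on $(x_{i-1},x_i]$, so that $\|\tilde u\|=\|u\|_N$. The Sobolev embedding on each cell, rescaled and summed, gives $\|u-\tilde u\|\le CN^{-\beta}\|u\|_{W^\beta}\le CN^{1/2-\beta}|||u|||$. This implies (9). □

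**Proof of Lemma 1**

Let $s=S_\lambda v$. Its normal equations are $\lambda J(s,u)=\langle B_\lambda v,u\rangle$ for $u\in H$. Hence $z=\lambda^{-1}\Gamma_TB_\lambda v$ satisfies $z\in H_T$ and $s-z\in\mathcal S(T)$. For $u\in\mathcal S(T)$ we have $J(z,u)=0$, so

$$\langle s-z,u\rangle+\lambda J(s-z,u)=\langle v-z,u\rangle .$$

Thus $s-z=S_{T,\lambda}(v-z)$, that is, $S_\lambda v-S_{T,\lambda}v=B_{T,\lambda}z$. This is the first identity. Its adjoint is

$$B_{T,\lambda}=B_\lambda+\lambda^{-1}B_\lambda\Gamma_TB_{T,\lambda}. \tag{10}$$

Inserting (10) into the right side of the first identity gives the second. □

**Proof of Lemma 2**

Put $\alpha=\delta\lambda$, $\lambda'=\lambda+\alpha$ and $\delta'=\alpha/\lambda'$. Write $S=S_{\lambda'}$, $B=B_{\lambda'}$ and $\Delta=B_{T,\lambda'}-B$. In this proof $o(1)$ refers to $\delta\to0$, uniformly for fixed $A$ and $\eta$.

*Bias.* Let $r=Bf$. By (7), $\|r\|^2\le(1+\delta)^2V\le4V$. Lemma 1 and the first condition in (6) give

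$$\big|\,\|r+\Delta f\|^2-\|r\|^2-2\langle Br,\Gamma_Tr\rangle/\lambda'\,\big|\le3A^2\delta^2\|r\|^2 .$$

Split $r=r_1+r_2$ with $r_1=S_{A\alpha}r$. In the basis $\phi_j$ one sees that $\|r_1\|_{A\alpha}$ and $\|Br_1\|_{A\alpha}$ are at most $\|r\|$. By (7),

$$\|r_2\|^2\le\|B_{A\alpha}f\|^2\le\eta^{-1}(A\delta)^\eta V .$$

Apply the polarized third condition in (6) to the pair $Br_1,r_1$. For the terms containing $r_2$, use $\|\bar\Gamma-\alpha I\|\le C\alpha$. This gives

$$|\langle Br,(\bar\Gamma-\alpha I)r\rangle|\le\alpha\{4\varepsilon+o(1)\}V.$$

Therefore

$$\big|\mathrm E\|B_{T,\lambda'}f\|^2-\langle f,(B^2+2\delta'B^3)f\rangle\big|\le\delta\{8\varepsilon+o(1)\}V. \tag{11}$$

*Variance.* By Lemma 1,

$$\big|\operatorname{tr}(S-\Delta)^2-\operatorname{tr}S^2+2\operatorname{tr}(SB^2\Gamma_T)/\lambda'\big|\le3\lambda^{-2}\operatorname{tr}\Gamma_T^2 .$$

By (6) and (3), the expectation of the right side is at most $3AC_0\delta^2D_1(\alpha)\le CA\delta^{2-a}D_1(\lambda)$. This is $o(1)\delta D_1(\lambda)$, because $a<1$.

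Next, $|\langle\phi_j,\bar\Gamma\phi_j\rangle-\alpha|$ is at most $2\varepsilon\alpha$ if $A\alpha\mu_j\le1$, and at most $C\alpha$ otherwise. By (1),

$$\sum_{j:A\alpha\mu_j>1}(1+\lambda'\mu_j)^{-1}\le C\lambda^{-1}(A\alpha)^{1-a}\le C(A\delta)^{1-a}D_1(\lambda).$$

Consequently,

$$\big|\mathrm E\operatorname{tr}S_{T,\lambda'}^2-\operatorname{tr}(S^2-2\delta'SB^2)\big|\le\delta\{4\varepsilon+o(1)\}D_1(\lambda). \tag{12}$$

*Combination.* With $s_j=(1+\lambda\mu_j)^{-1}$, the eigenvalues of $B$ and $S$ are

$$(1-s_j)\{1+\delta s_j+O(\delta^2)\}\quad\text{and}\quad s_j\{1-\delta(1-s_j)+O(\delta^2)\}.$$

Those of $B^2+2\delta'B^3$ and $S^2-2\delta'SB^2$ are therefore

$$(1-s_j)^2\{1+2\delta+O(\delta^2)\}\quad\text{and}\quad(1+2\delta)s_j^2-2\delta s_j+O(\delta^2s_j).$$

Together with (11) and (12), this shows that $\mathrm E R_f(T,\lambda')$ differs from $(1+2\delta)R_f(\lambda)-2\delta V$ by at most $\delta\{12\varepsilon+o(1)\}V$. □

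**Proof of Lemma 3**

Rolle's theorem on groups of consecutive knot intervals gives

$$\|u^{(i)}\|\le CK^{i-q}J(u)^{1/2},\qquad u\in H_{T_K},\quad0\le i\le q. \tag{13}$$

Thus $\|u\|_\alpha^2\le C\alpha J(u)$ on $H_{T_K}$. Since $\langle v,S_\alpha v\rangle=\sup_{u\in H}\langle v,u\rangle^2/\|u\|_\alpha^2$, formula (5) yields $\Gamma_{T_K}\preceq C\alpha S_\alpha$. This proves the first two conditions in (6).

For the third, first let $g=1$. Put $h=(A\alpha)^{1/(2q)}$ and $L=Kh\asymp A^{1/(2q)}$. Take $A$ large, and $K$ so large that $h\le1$. Let $\|v\|_{A\alpha}=1$, so that $\|v'\|\le C/h$ and $\|v\|_\infty^2\le C/h$.

Put $\ell=hL^{-1/2}$, so that $K\ell=L^{1/2}$. Convolve $v1_{[\ell,1-\ell]}$ with a smooth mollifier of radius $\ell/2$. The result $\tilde v$ has compact support in $(0,1)$ and satisfies

$$\|v-\tilde v\|\le CL^{-1/4},\qquad\|\tilde v^{(i)}\|\le C\ell^{-i}\quad(0\le i\le q).$$

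We now use an oscillating test function, as in periodic homogenization. Let

$$w(x)=\sum_{l\ne0}(2\pi lK)^{-2q}\{1-\cos(2\pi lKx)\}.$$

This function vanishes at the knots and has mean $\alpha$. It satisfies $\|w^{(i)}\|_\infty\le CK^{i-2q}$ for $i\le q$, and $(-1)^qw^{(2q)}$ equals $1$ minus point masses at the knots. For $u\in H_{T_K}$ it follows that

$$\langle\tilde v,u\rangle=\int w^{(q)}(\tilde vu)^{(q)}.$$

By Leibniz' rule and (13), both this quantity and $J(\tilde vw,u)$ equal

$$\int\tilde v\,w^{(q)}u^{(q)}+O\{K^{-q}L^{-1/2}J(u)^{1/2}\}.$$

Take $u=\Gamma_{T_K}\tilde v-\tilde vw$ and use (13) again. This gives $\|\Gamma_{T_K}\tilde v-\tilde vw\|\le C\alpha L^{-1/2}$. One integration by parts gives $\int\tilde v^2(w-\alpha)=O(\alpha L^{-1/2})$. Since $\|\Gamma_{T_K}\|\le C\alpha$, we conclude that

$$\big|\langle v,\Gamma_{T_K}v\rangle-\alpha\|v\|^2\big|\le C\alpha L^{-1/4}.$$

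This is at most $\varepsilon\alpha$ for large $A$.

For general $g$, define $U\{\psi(x)\}=\psi'(x)^{q-1/2}u(x)$. This map is an isomorphism of $H$, makes the knots equidistant, and satisfies $\|u\|^2=c_g^{2q}\int U^2$. By (13), $J(u)=\{1+O(1/K)\}\int\{U^{(q)}\}^2$ on $H_{T_K}$. Formula (5) therefore reduces the claim to the case $g=1$, with $\alpha$ multiplied by $c_g^{2q}$. □

**Proof of Lemma 4**

If $u\in W^q$ vanishes on a set of sufficiently small fill distance $h$, then $\|u\|\le Ch^q\|u\|_{W^q}$ (Narcowich et al., 2005). Hence $\|u\|^2\le Cn^{-2q}J(u)$ on $H_{Z_n}$ for $n\ge n_0$. By (5), $\Gamma_T\preceq Cn^{-2q}I=Ck^{2q+d}\alpha I$ for every $T\supset Z_n$.

The mean of $\Gamma_T$ is given by a known identity for determinantal sampling (Dereziński et al., 2020; Fanuel et al., 2021), whose proof we recall. The kernel of $\Gamma_T$ at $(x,x')$ is the Schur complement

$$\mathcal K(x,x')-\mathbf k_{\mathcal I}(x)^\top\mathbf K_{\mathcal I\mathcal I}^{-1}\mathbf k_{\mathcal I}(x'),\qquad \mathbf k(x)=\{\mathcal K(x,x_i)\}_{i\le N}.$$

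Its product with $\det\mathbf K_{\mathcal I\mathcal I}$ is a bordered determinant. Summing these determinants with weights $(N\alpha)^{N-|\mathcal I|}$ gives the bordered determinant of $\mathbf K+N\alpha I$. Hence $\bar\Gamma$ has kernel

$$\mathcal K(x,x')-\mathbf k(x)^\top(\mathbf K+N\alpha I)^{-1}\mathbf k(x').$$

This is the reproducing kernel of $H_{Z_n}$ with squared norm $J(u)+\|u\|_N^2/\alpha$. By (4),

$$\langle v,\bar\Gamma v\rangle=\{1+O(\rho_N)\}\,\alpha\,Q(v),$$

where

$$Q(v)=\sup_{u\in H_{Z_n}}\frac{\langle v,u\rangle^2}{\|u\|_\alpha^2}=\|v\|^2-\min_{u\in H_{Z_n}}\{\|v-u\|^2+\alpha J(u)\}.$$

In particular, $\bar\Gamma\preceq2\alpha S_\alpha$.

To bound the minimum, extend $v\in H$ to $\mathbb R^d$ by an operator bounded on both $L_2$ and $W^q$. On the circle no extension is needed. Let $\chi(x)=\sum_{z\in Z_n}\chi_0\{kn(x-z)\}$, where $\chi_0$ is smooth, is supported in the unit ball and has $\chi_0(0)=1$. Then $u=(1-\chi)v$ lies in $H_{Z_n}$.

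The Sobolev inequality on the disjoint balls of radius $1/(2n)$ around $Z_n$ gives $\|\chi v\|^2\le Ck^{-d}\|v\|^2_{n^{-2q}}$. Leibniz' rule gives $J(u)\le C(kn)^{2q}\|v\|_{n^{-2q}}^2$. Since $\alpha(kn)^{2q}=k^{-d}$, the minimum is at most $Ck^{-d}\|v\|^2_{n^{-2q}}$. This proves the third condition in (6).

Finally, $|Z_n|\le Cn^d\le C\alpha^{-a}$, and by (2) and (4),

$$\mathrm E|\mathcal I|=\operatorname{tr}\mathbf K(\mathbf K+N\alpha I)^{-1}=\frac1N\sum_{i=1}^N\sup_{u\in H_{Z_n}}\frac{u(x_i)^2}{\|u\|_N^2+\alpha J(u)}\le C\alpha^{-a}.\qquad\square$$

**Proof of Lemma 5**

The function $b$ is nondecreasing and $b(\lambda)/\lambda^2$ is nonincreasing, so $b$ is continuous. By (F) and (1), $c\lambda^2\le b(\lambda)\le C\lambda^{\beta/q}$ on $(0,1]$. For small $\tau$ the infimum $R^*(\tau)$ is therefore attained, and its minimizers $\lambda^*$ tend to zero. With $\kappa_0=2q/(2\beta+d)<1$ and constants depending on $F$,

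$$c\tau^{2/(2+a)}\le R^*(\tau)\le C\tau^{1-a\kappa_0},\qquad\lambda^*\ge c\tau^{\kappa_0}. \tag{14}$$

As an infimum of affine functions, $R^*$ is concave. Its derivative, where it exists, equals $D_2(\lambda^*)$. The minimizers are nondecreasing in $\tau$.

*Selecting noise levels.* For small $\tau$, define $\tilde\lambda(\tau)$ by

$$R^*(\tau)=\tau D_1(\tilde\lambda). \tag{15}$$

Put $z(y)=-\log\tilde\lambda(e^{-y})$ for $y\ge y_0$, with $y_0$ large. This function is locally Lipschitz. It is nondecreasing because $R^*(\tau)/\tau$ is nonincreasing. By (3) and (14), $z(y)\le\kappa_0y+O(1)$.

Choose $\kappa\in(\kappa_0,1)$ with $1-\kappa_0/\kappa\ge\theta$. We use the rising sun argument of F. Riesz. Let

$$M(y)=\max_{y'\ge y}\{z(y')-\kappa y'\},\qquad\mathcal Y=\{y\ge y_0:M(y)=z(y)-\kappa y\}.$$

The locally Lipschitz function $M$ is locally constant off $\mathcal Y$, and $M'\ge-\kappa$ almost everywhere on $\mathcal Y$. Hence

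$$\kappa\,|\mathcal Y\cap[y_0,Y]|\ge M(y_0)-M(Y)\ge(\kappa-\kappa_0)Y-O(1).$$

So $\mathcal Y$ has lower density at least $\theta$. Remove from it the null set on which $z$ is not differentiable.

*Risk and posterior variance.* In this step and the next, constants do not depend on $F$. Let $y\in\mathcal Y$ and $\tau_0=e^{-y}$. Let $\lambda_0$ be the minimizer at $\tau_0$, and write $\tilde\lambda=\tilde\lambda(\tau_0)$. Since $z'(y)\le\kappa$, differentiating (15) and using (3) gives

$$D_2(\lambda_0)=D_1(\tilde\lambda)-z'(y)\{D_1(\tilde\lambda)-D_2(\tilde\lambda)\}\ge(1+c)D_2(\tilde\lambda).$$

As $D_2(\tilde\lambda/t)\le t^2D_2(\tilde\lambda)$ for $t\ge1$, we obtain $\lambda_0\le(1+c)^{-1/2}\tilde\lambda$. By (3), $-\lambda D_1'/D_1$ is bounded away from zero. So for some $c_1>0$,

$$R^*(\tau_0)=\tau_0D_1(\tilde\lambda)\le(1-2c_1)\tau_0D_1(\lambda_0).$$

Now take $N=\lceil\sigma^2/\tau_0\rceil$, so that $(1-c_1)\tau_0\le\tau\le\tau_0$ for large $y$. A minimizer $\lambda$ at $\tau$ satisfies $\lambda\le\lambda_0$. With $V=\tau D_1(\lambda)$,

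$$R^*(\tau)\le R^*(\tau_0)\le(1-c_1)V .$$

*Condition (7).* For $t\ge1$, the definition of $\mathcal Y$ gives $\tilde\lambda(\tau_0/t)\ge\tilde\lambda/t$. By (15) and (3), $R^*(\tau_0/t)\le Ct^{a-1}V$. A minimizer $\lambda_t$ at $\tau_0/t$ thus satisfies

$$b(\lambda_t)\le Ct^{a-1}V,\qquad (\tau_0/t)D_2(\lambda_t)\le V.$$

The second inequality gives $\lambda_t\ge ct^{-1/a}\lambda$. Since $b$ is nondecreasing and $b(\lambda)\le V$, it follows that $b(\lambda/t)\le\min\{1,Ct^{-a(1-a)}\}V$ for all $t\ge1$.

So $N$ is $\eta_0$-favourable for a fixed $\eta_0$. Each $N$ arises from an interval of values $y$ of length $\log\{N/(N-1)\}$. This proves the density bound.

*The regular case.* Under (R), the index $\gamma$ of $b$ satisfies $\gamma\ge\beta/q>1-a$. Weyl's law gives $D_1(\lambda)\sim c\lambda^{-a}$ and $D_2/D_1\to1-a$. Let $\bar\lambda$ solve $b(\bar\lambda)=\tau D_2(\bar\lambda)$. Monotonicity and regular variation show that $\lambda^*/\bar\lambda$ stays in a compact subset of $(0,\infty)$ and converges to the minimizer of $x^\gamma+x^{-a}$. Hence $b(\lambda^*)/\{\tau D_2(\lambda^*)\}\to a/\gamma$, and

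$$R^*(\tau)/\{\tau D_1(\lambda^*)\}\to(1-a)(1+a/\gamma)\le(1-a)(1+aq/\beta)<1.$$

For $d=1$ and $\gamma=2$ this limit appears in Wahba (1983). Potter's bound (Bingham et al., 1987) gives $b(\lambda^*/t)\le2t^{-\gamma/2}b(\lambda^*)$ for $t\ge1$ and small $\lambda^*$, which yields (7). □

**Proof of Lemma 6**

We first show that, with probability tending to one and uniformly over $r=B_\lambda f$ with $\lambda\ge1/N$ and $f\in F$,

$$\Xi(r):=\sup_{\|u\|_{1/N}\le1}|\langle r,u\rangle_N-\langle r,u\rangle|=o(1)\,(\|r\|+N^{-1/2}). \tag{16}$$

If $F$ is bounded in $W^\beta$ with $\beta>d/2$, then $\|r\|_{W^\beta}\le C$ by (1). So (9) gives (16), and also

$$\|r\|_N^2=\|r\|^2+o(1)(\|r\|^2+N^{-1}). \tag{17}$$

Now let $F$ be a single $f\in L_2(G)$, which we may assume is not in $\mathcal P$. For each fixed $v$, (2) gives $\mathrm E\,\Xi(v)^2\le CN^{a-1}\|v\|^2$. Put $r_t=B_tf$. Then $t\,\partial_tr_t=S_tr_t$, and $\|r_t\|$ is nondecreasing. Since $r_t\perp\mathcal P$, we have $\|S_tr_t\|\le C\min(1,1/t)\|r_t\|$. Therefore

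$$\sup_{\lambda\ge1/N}\frac{\Xi(r_\lambda)}{\|r_\lambda\|}\le\frac{\Xi(r_{1/N})}{\|r_{1/N}\|}+\int_{1/N}^\infty\frac{\Xi(S_tr_t)}{\|r_t\|}\,\frac{dt}t .$$

The right side has expectation $O\{N^{(a-1)/2}\log N\}$, which proves (16).

*Bias.* Let $\Gamma_T\preceq\lambda I$ and write $r_T=B_{T,\lambda}f=r+\Delta f$. By (10), $\|r\|\le2\|r_T\|$. The function $S_{T,\lambda}f$ is the projection of $S_\lambda f$ onto $\mathcal S(T)$ in the norm $\|\cdot\|_\lambda$. Hence, by Lemma 1,

$$\|\Delta f\|_\lambda^2=\langle f,\Delta f\rangle\le2\|r\|^2.$$

In view of (4), relation (16) holds for $r_T$ too, and so does (17) when it holds for $r$.

Let $\bar f$ be the conditional mean of $\widehat f_{T,\lambda}$ and $u=\bar f-S_{T,\lambda}f$. Subtracting the two sets of normal equations gives

$$\|u\|_N^2+\lambda J(u)=\langle r_T,u\rangle_N-\langle r_T,u\rangle .$$

Thus $\|u\|_\lambda=o(1)(\|r_T\|+N^{-1/2})$. The squared bias is therefore $\|r_T\|^2+o(1)(\|r_T\|^2+N^{-1})$. Under (17), the same is true in the empirical norm.

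*Variance.* On the Hilbert space $(\mathcal S(T),\|\cdot\|_\lambda)$, let $\Sigma$ and $\widehat\Sigma$ represent the forms $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_N$. Then $\|\Sigma\|\le1$, and $\|\widehat\Sigma-\Sigma\|\le\rho_N$ by (4). Both traces are at most $C(1+\lambda^{-a})$ by (2).

The estimator has covariance $\tau P\widehat\Sigma P$, where $P=(I+\widehat\Sigma-\Sigma)^{-1}$. Its variances in the two norms are $\tau\operatorname{tr}(\Sigma P\widehat\Sigma P)$ and $\tau\operatorname{tr}(\widehat\Sigma P\widehat\Sigma P)$. Each differs from $\tau\operatorname{tr}\Sigma^2=\tau\operatorname{tr}S_{T,\lambda}^2$ by at most $C\rho_N\tau(1+\lambda^{-a})$.

For the smoothing spline, replace $\mathcal S(T)$ by $H$ and set $\Delta=0$. □

**Proof of Theorem 1**

We first show that

$$\mathrm R_N^{ss}=\{1+o_P(1)\}R^*(\tau). \tag{18}$$

For $\lambda\ge1/N$, Lemma 6 shows that the maximal risk is $\{1+o_P(1)\}\{b(\lambda)+\tau D_2(\lambda)\}$, uniformly in $\lambda$. Here we use (3) for $\lambda\le1$ and $b(\lambda)\ge b(1)>0$ for $\lambda>1$. By (14), $N\lambda^*\to\infty$, so this range contains $\lambda^*$.

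In the empirical Demmler-Reinsch basis, the coefficients of $\widehat f_\lambda$ are uncorrelated and their variances are nonincreasing in $\lambda$. For $\lambda<1/N$ the risk is therefore at least the variance at $\lambda=1/N$, which is of order $\tau N^a$. By (14) this is of larger order than $R^*(\tau)$. This proves (18).

Let $\mathcal G$ be the set of $\eta_0$-favourable $N$ from Lemma 5, and put $\varepsilon=\eta_0/13$. In Lemma 3 fix $A$, or in Lemma 4 fix $k$ and hence $A$, so that the knots are $(\alpha,\varepsilon/2,A)$-balanced. Let $\delta_0$ be given by Lemma 2 for $\eta_0$, $\varepsilon$ and $A$.

For large $N\in\mathcal G$, choose $K$ or $n$ so that $\delta_0\lambda^*/4\le\alpha\le\delta_0\lambda^*/2$. Then $N\alpha\to\infty$, and the knot set $T$ belongs to $\mathcal T_N$. Its expected size is $O(\alpha^{-a})=O\{D_1(\lambda^*)\}$, which is $O\{N^{d/(2\beta+d)}\}$ by (14).

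Round $\lambda^*+\alpha$ up to a point $\lambda'=(1+\delta)\lambda^*$ of $\Lambda_N$. Then $\alpha\le\delta\lambda^*=\{1+o(1)\}\alpha$. So $\delta_0/4\le\delta\le\delta_0$, and $T$ is $(\delta\lambda^*,\varepsilon,A)$-balanced. For every $f\in F$, Lemma 2 gives

$$\mathrm E\,R_f(T,\lambda')\le R^*(\tau)+2\delta\{R^*(\tau)-V\}+\eta_0\delta V\le R^*(\tau)-\eta_0\delta V\le(1-2\eta)R^*(\tau), \tag{19}$$

where $\eta=\eta_0\delta_0/8$. Since $\Gamma_T\preceq A\delta\lambda^*I\preceq\lambda'I$, Lemma 6 applies to every realization of $T$. Also $\tau(1+\lambda'^{-a})=O\{R^*(\tau)\}$. Hence $\mathrm R_N(T,\lambda')\le\{1-2\eta+o_P(1)\}R^*(\tau)$, and (18) completes the proof. □

**Proof of Corollary 1**

Condition on the design and the knots. Each of the $O(N^4)$ candidates has a symmetric hat matrix $\mathbf S$ with spectrum in $[0,1]$. Let $L=N\|\widehat f-f\|_N^2$ be its loss and $R=\mathrm EL$. Its criterion is $C_p=|\mathbf y-\mathbf S\mathbf y|^2+2\sigma^2\operatorname{tr}\mathbf S$.

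Both $L-R$ and $C_p-|\mathbf e|^2-R$ are sums of a linear form and a centred quadratic form in the errors. Their coefficients have Euclidean and Frobenius norms $O(R^{1/2})$. Apply the sub-Gaussian tail bound, the Hanson-Wright inequality (Rudelson and Vershynin, 2013) and a union bound. With probability tending to one, both differences are at most $CR^{1/2}\log N$ in modulus for all candidates.

By (14), $NR^*(\tau)$ grows at least like a power of $N$. So if some candidate has $R\le cNR^*(\tau)$, the selected one has $L\le\{c+o(1)\}NR^*(\tau)$.

By Lemma 6, a smoothing spline provides $c=1+o_P(1)$. Along $\mathcal G$, Lemma 6, (19) and Markov's inequality show that each copy of $T$ provides $c=1-\eta$ with probability bounded away from zero. With probability tending to one, one of the $N$ copies does so. Now use (18). □

**Proof of Theorem 2**

We use a Gaussian prior. Let

$$f=\sum_{j:\mu_j>0}(c_j/\mu_j)^{1/2}\xi_j\phi_j,$$

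with independent standard normal $\xi_j$.

For (a), take $c_j=\log^{-2}(j+1)$ and $m=\lceil(N/\log^2N)^a\rceil$. By (1), $\mathrm E\|f\|^2_{W^{q-d/2}}\asymp\sum_jc_j/j<\infty$.

For (b), take a rapidly increasing sequence $m_l$. Put $c_j=m_l^{-2}$ for $m_l/l\le j\le lm_l$, and $c_j=0$ outside these blocks. Consider only $N=\lceil m_l^{2+1/a}\rceil$, with $m=m_l$. Here $\mathrm EJ(f)\le\sum_ll/m_l<\infty$.

In both cases $f\notin\mathcal P$ almost surely. Put $\lambda=\tau/c_m$ and $s_j=(1+\lambda\mu_j)^{-1}$. Then $\lambda^{-a}\asymp m$, $N\lambda\to\infty$, and $m$ grows at least like a power of $N$.

*Lower bound.* Fix $\varepsilon>0$. By (1) we can choose $A$ such that the index set $\mathcal B=[m/A,Am]$ satisfies $\sum_{j\in\mathcal B}s_j\ge(1-\varepsilon)D_1(\lambda)$. Uniformly on $\mathcal B$, $c_j/c_m\to1$.

Condition on the data, on any randomization, and on the coefficients of $f$ outside $\mathcal B$. The remaining coefficients are Gaussian. On the event (4), and for large $N$, their precision form at $u=\sum_{j\in\mathcal B}u_j\phi_j$ is

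$$\sum_{j\in\mathcal B}\frac{\mu_ju_j^2}{c_j}+\frac{\|u\|_N^2}\tau\le\frac{1+\varepsilon}\tau\sum_{j\in\mathcal B}\frac{u_j^2}{s_j}.$$

By the inequality of Anderson (1955), the loss of any estimator is then stochastically at least $(1+\varepsilon)^{-1}\tau\sum_{j\in\mathcal B}s_j\xi_j^2$. Since $s_j\le1$, a Chernoff bound shows that this falls below $(1-3\varepsilon)\tau D_1(\lambda)$ with probability at most $e^{-cm}$.

The bound $N^Ce^{-cm}$ is summable, and (4) has probability tending to one. By Fubini's theorem, for almost every $f$ and every rational $\varepsilon>0$,

$$\mathrm P_f\Big\{\min_{\widehat f\in\mathcal C_N}\|\widehat f-f\|^2<(1-3\varepsilon)\tau D_1(\lambda)\Big\}\to0. \tag{20}$$

*The smoothing spline.* We have

$$\|B_\lambda f\|^2=\tau\sum_j(c_j/c_m)\,s_j(1-s_j)\,\xi_j^2 .$$

In case (a), $c_j/c_m\le1+o(1)$ for $j\ge m/\log^3m$, and $c_j/c_m\le C\log^2m$ for all $j$. So the mean of the right side is at most $\{1+o(1)\}\tau\{D_1(\lambda)-D_2(\lambda)\}$. Bernstein's inequality and the Borel-Cantelli lemma give the same bound almost surely.

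In case (b), this argument applies to the $l$th block. The earlier blocks contribute at most $\lambda^2\sum c_j\mu_j$ in mean, and the later blocks at most $\sum c_j/\mu_j$, each sum running over the blocks concerned. Now $\tau D_1(\lambda)\asymp\lambda/m$ and $\lambda m\to0$. If $m_l$ grows fast enough, both contributions are at most $2^{-l}\tau D_1(\lambda)$ in mean. They are then almost surely negligible.

In both cases $R_f(\lambda)\le\{1+o(1)\}\tau D_1(\lambda)$ for almost every $f$. Lemma 6 gives $\mathrm R_N^{ss}\le\{1+o_P(1)\}\tau D_1(\lambda)$. Together with (20), this proves the theorem. □
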